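# Differentially Private Optimization in Every Geometry: Optimal Pure-DP Rates and a Reduction to Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study differentially private (DP) optimization over an arbitrary compact convex domain, when individual gradients lie in an arbitrary prescribed set, such as sparse vectors or low-rank matrices. Under pure-DP we determine the optimal excess risk for every such pair of sets and every sample size, up to a dimension-free factor $\log^2(\varepsilon n)$. For empirical risk minimization, the rate is an explicit function of covering numbers, and it is the same for convex and nonconvex losses. For stochastic convex optimization, one adds the Rademacher complexity of linear losses. It follows that, for symmetric domains and up to logarithmic factors, pure-DP convex optimization is never harder than privately estimating one mean of gradients. Under approximate-DP, the same rates are nearly optimal for nonconvex empirical risks, and for convex losses whose gradients lie in a polytope with polynomially many vertices. On Euclidean domains we also give an efficient black-box reduction from approximate-DP convex optimization to mean estimation, for every gradient set.

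## 1 Introduction

The worst-case cost of privacy in optimization grows polynomially with the number of parameters [BST14]. In many models, however, the gradient of one example has special structure. It is sparse for an embedding table, and it has rank one for a linear layer. One would like to know how much such structure helps.

Ghazi, Guzmán, Kamath, Kumar and Manurangsi [GGK+24] studied this question for $s$-sparse gradients. For mean estimation under pure-DP they obtained the nearly optimal error $\sqrt{s\ln d/(\varepsilon n)}$. For convex optimization they obtained only $(s\ln d/(\varepsilon n))^{1/3}$, under additional assumptions, and they conjectured that the mean estimation rate is attainable.

Their conjecture is one instance of two general questions. Given a domain and a set of possible gradients, what is the optimal rate of private optimization? And can optimization, which uses gradients at many points, cost more than estimating one average of gradients? We answer both for pure-DP, and partially for approximate-DP.

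### 1.1 Our Results

Let $\mathcal X\subset\mathbb R^d$ be compact and convex. Let $\mathcal G\subset\mathbb R^d$ be compact, with $0\in\mathcal G=-\mathcal G$; it need not be convex. Define the seminorm
$$\rho(x)=\max_{g\in\mathcal G}\langle g,x\rangle .$$
We consider two classes of losses. The class $\mathcal F_{\rm cvx}$ consists of the convex functions on $\mathbb R^d$ that have a subgradient in $\mathcal G$ at every point. The larger class $\mathcal F_{\rm Lip}$ consists of all functions that are 1-Lipschitz for $\rho$.

Let $N(t)$ be the least number of sets of $\rho$-diameter at most $t$ that cover $\mathcal X$. With independent uniform signs $\sigma_i$, put
$$\mathcal E(m)=\sup_{t>0}\ t\cdot\min\Big\{1,\frac{\ln N(t)}{m}\Big\},\qquad 
\mathcal R(n)=\max_{g_1,\dots,g_n\in\mathcal G}\ \mathbb E\max_{x\in\mathcal X}\frac1n\sum_{i=1}^n\sigma_i\langle g_i,x\rangle .$$
We write $\mathsf{ERM}_\varepsilon$ and $\mathsf{SCO}_\varepsilon$ for the minimax excess empirical and population risks of $\varepsilon$-DP algorithms on $n$ examples. Throughout, $0<\varepsilon\le1$ and $m=\varepsilon n\ge1$.

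**Theorem 1.1.** *For all $\mathcal X$ and $\mathcal G$, with absolute implied constants,*
$$\mathcal E(m)\ \lesssim\ \mathsf{ERM}_\varepsilon(\mathcal F_{\rm cvx})\ \le\ \mathsf{ERM}_\varepsilon(\mathcal F_{\rm Lip})\ \lesssim\ \ln^2(2m)\,\mathcal E(m),$$
$$\mathcal R(n)+\mathcal E(m)\ \lesssim\ \mathsf{SCO}_\varepsilon(\mathcal F_{\rm cvx})\ \lesssim\ \mathcal R(n)+\ln^2(2m)\,\mathcal E(m).$$

The theorem needs no smoothness of the losses and no uniform convexity of the domain. The logarithmic factor disappears in the examples of Table 1. The first row matches the mean estimation lower bound of [GGK+24], which confirms their conjecture.

| Unit ball $\mathcal X$ | Gradients $\mathcal G$ | Cost of pure-DP, capped at 1 |
|---|---|---|
| $\ell_2^d$ | $s$-sparse, norm $\le1$ | $O\big(\sqrt{s\ln(ed/m)/m}\big)$ if $m\le d$; $O(\sqrt{sd}/m)$ if $m\ge d$ |
| $\ell_p^d$ | dual ball of $\ell_q^d$, with $\beta=\frac1p-\frac1q\in(0,1)$ | $\Theta_\beta\big((\ln(ed/m)/m)^\beta\big)$ if $m\le d$; $\Theta_\beta(d^{1-\beta}/m)$ if $m\ge d$ |
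| Frobenius, $a\times a$ | rank $\le1$, norm $\le1$ | $\Theta\big(\min\{\sqrt{a/m},\ a^{3/2}/m\}\big)$ |
| $\ell_2^d$ | polytope with $V$ vertices of norm $\le 1$ | $O\big(\min\{\sqrt{\ln V/m},\ \sqrt{d\ln V}/m\}\big)$ |

*Table 1: Rates for DP-ERM. For DP-SCO, add $\mathcal R(n)$. The calculations are in Appendix A.*

In Section 3, we give the algorithm. It selects a nested sequence of cells, and it scores each cell by the *minimum* of the empirical risk over that cell. This score loses nothing to discretization, and its sensitivity is proportional to the diameter of the current cell. Late rounds have many candidates, but their sensitivity is small.

In Section 4, we show that every approximate minimizer of a convex empirical risk generalizes. The error is the Rademacher complexity of linear losses, plus the same covering sum that appears in the privacy analysis.

In Section 5, we prove the lower bounds. They extend to approximate-DP for nonconvex ERM. They also extend to approximate-DP for convex losses, with a loss of $\ln^2(2Vm)$, when $\operatorname{conv}\mathcal G$ has $V$ vertices.

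In Section 6, we compare optimization with mean estimation. For pure-DP, the comparison holds for every symmetric domain. For approximate-DP on Euclidean domains, we convert any private mean estimator for $\mathcal G$ into an optimizer with nearly the same error.

In Section 7, we find near stationary points of smooth nonconvex losses at the pure-DP mean estimation rate, for every $\mathcal G$.

### 1.2 Related Work

Euclidean rates for DP-ERM are due to [BST14], and pure-DP SCO in that setting is treated in [ALD21]. Other geometries have mostly been studied under approximate-DP, through mirror descent, Frank–Wolfe and regularized sampling [TTZ14, AFKT21, BGN21, GLL+23].

Geometry-dependent optimality has a longer history for linear queries [HT10, BDKT12, NTZ13], and [BBNS19] used chaining there. Recent work attains square-root rates for pure-DP query release [Fit26, Zou26] and gives efficient pure-DP algorithms for several sparse and low-rank problems [CSS26].

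Our algorithm iterates the exponential mechanism [MT07]. Its closest predecessor known to us is the recursive algorithm for private isotonic regression [GKKM22], which also lowers the sensitivity as the search region shrinks. In Section 4, the split of a convex loss into a linear part and a nonnegative part is taken from Carmon, Livni and Yehudayoff [CLY24]. We replace their $\tilde O(d/n)$ term by a dimension-free covering sum. The lower bounds use packing [HT10] and reconstruction [DN03]. Section 6.2 adapts the bias reduction of [GGK+24], itself based on [BG15], and combines it with the localization of [FKT20].

### 1.3 Future Directions

Our results leave three main gaps. First, the pure-DP algorithm takes exponential time in general. Second, we do not determine the approximate-DP convex rate when both $\mathcal X$ and $\mathcal G$ are arbitrary. Third, when $\mathcal G$ is the whole Euclidean ball, we do not improve the approximate-DP stationarity rates of [ABG+23, LUW24].

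## 2 Notation and Preliminaries

A datapoint $z$ specifies a loss $f(\cdot,z)$ from the class under consideration. For a dataset $S=(z_1,\dots,z_n)$ and a distribution $\mathcal D$, let
$$F_S=\frac1n\sum_i f(\cdot,z_i),\qquad F_{\mathcal D}=\mathbb E_{z\sim\mathcal D}f(\cdot,z).$$
The minimax risks are the best worst-case values of $\mathbb E F_S(\hat x)-\min_{\mathcal X}F_S$ and, for $S\sim\mathcal D^n$, of $\mathbb E F_{\mathcal D}(\hat x)-\min_{\mathcal X}F_{\mathcal D}$. Here $\hat x\in\mathcal X$ is the output. The Euclidean norm is $\|\cdot\|$.

An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal A(S)\in E]\le e^\varepsilon\Pr[\mathcal A(S')\in E]+\delta$$
for all events $E$ and all $S,S'$ that differ in one entry. Pure-DP is the case $\delta=0$.

**Fact 2.1 (Group privacy).** *If $S$ and $S'$ differ in $r$ entries, then $\Pr[\mathcal A(S)\in E]\le e^{r\varepsilon}(\Pr[\mathcal A(S')\in E]+r\delta)$.*

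Let $D>0$ be the $\rho$-diameter of $\mathcal X$, and put $t_j=2^{-j}D$ and $N_j=N(t_j)$. Fix a cover $\mathcal P_j$ of $\mathcal X$ by $N_j$ closed subsets of diameter at most $t_j$, with $\mathcal P_0=\{\mathcal X\}$. Our upper bounds are stated in terms of
$$\overline{\mathcal E}(m)=\inf_{J\ge0}\Big\{t_J+\frac{A_J^2}{m}\Big\},\qquad A_J=\sum_{j=1}^J\sqrt{t_j\ln N_j}.$$
For a given $J\ge1$, the weights $w_j=\sqrt{t_j\ln N_j}/A_J$ are positive, sum to one, and satisfy
$$\sum_{j=1}^J\frac{t_j\ln N_j}{w_j}=A_J^2.\tag{1}$$

**Lemma 2.2.** *For $m\ge1$, we have $\mathcal E(m)\ge D\ln 2/m$ and $\overline{\mathcal E}(m)\lesssim\ln^2(2m)\,\mathcal E(m)$.*

*Proof.* The first claim holds because $N(t)\ge2$ for all $t<D$. Let $J\ge0$ be the least index with $t_J\le2\mathcal E(m)$. By the first claim, $J\le\log_2(2m)$. For $1\le j\le J$ we have $t_j>\mathcal E(m)$, so the definition of $\mathcal E$ forces $t_j\ln N_j\le m\,\mathcal E(m)$. Hence $\overline{\mathcal E}(m)\le(2+J^2)\mathcal E(m)$. ∎

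## 3 Upper Bounds for DP-ERM via Nested Selection

We allow the objective to contain a continuous term $\psi$ that does not depend on the data. This will be used in Section 7.

> **Algorithm 1:** `Nested_Selection`$(S,\psi,\varepsilon,J)$
>
> 1. Set $C_0=\mathcal X$.
> 2. For $j=1,\dots,J$, consider the nonempty sets $C=C_{j-1}\cap P$ with $P\in\mathcal P_j$. Choose $C_j$ among them with probability proportional to
> $$\exp\Big(-\frac{\varepsilon w_jn}{2t_{j-1}}\,v_S(C)\Big),\qquad v_S(C)=\min_{x\in C}\big(F_S(x)+\psi(x)\big).$$
> 3. Return a point $\hat x\in C_J$, chosen without looking at $S$.

**Theorem 3.1.** *For losses in $\mathcal F_{\rm Lip}$ and any $\varepsilon>0$, Algorithm 1 is $\varepsilon$-DP. For a suitable $J$,*
$$\mathbb E\,(F_S+\psi)(\hat x)-\min_{\mathcal X}(F_S+\psi)\le8\,\overline{\mathcal E}(\varepsilon n).$$

*Proof.* **Privacy.** Fix neighbors $S,S'$ and the cell $C_{j-1}$, whose diameter is at most $t_{j-1}$. The function $F_S-F_{S'}$ is $(2/n)$-Lipschitz for $\rho$. Its values on $C_{j-1}$ therefore lie in an interval $I$ of length $2t_{j-1}/n$. It follows that $v_S(C)-v_{S'}(C)\in I$ for every candidate $C$.

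Thus the changes in the log-weights all lie in one interval of length $\varepsilon w_j$. After normalization, each probability changes by a factor of at most $e^{\varepsilon w_j}$. Composition over the rounds gives $\varepsilon$-DP.

**Accuracy.** Suppose $p(C)\propto e^{-\lambda v(C)}$ on at most $N$ candidates, and let $\mathsf H(p)\le\ln N$ be its entropy. Then
$$\lambda\,\mathbb E_pv-\mathsf H(p)=-\ln\sum_Ce^{-\lambda v(C)}\le\lambda\min v,$$
so $\mathbb E_pv\le\min v+(\ln N)/\lambda$.

The candidates of round $j$ cover $C_{j-1}$, so the best score among them is exactly $v_S(C_{j-1})$. Therefore
$$\mathbb E[v_S(C_j)-v_S(C_{j-1})]\le\frac{4t_j\ln N_j}{\varepsilon nw_j}.$$
In step 3, choose $\hat x$ to minimize $\psi$ over $C_J$. Since $F_S$ varies by at most $t_J$ on $C_J$, we get $(F_S+\psi)(\hat x)\le v_S(C_J)+t_J$.

By (1), the total error is at most $t_J+4A_J^2/(\varepsilon n)$. Choose $J$ to be within a factor 2 of the infimum defining $\overline{\mathcal E}$. ∎

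## 4 Upper Bounds for DP-SCO

Uniform convergence is too weak for our purpose. In the Euclidean case it gives $\sqrt{d/n}$, whereas the target is $1/\sqrt n+d/(\varepsilon n)$. The next result is sharper, and it does not use privacy.

**Theorem 4.1.** *Let the losses be in $\mathcal F_{\rm cvx}$, let $S\sim\mathcal D^n$, and let $\hat x\in\mathcal X$ be the output of any algorithm. Then*
$$\mathbb E F_{\mathcal D}(\hat x)-\min_{\mathcal X}F_{\mathcal D}\ \le\ 2\,\mathbb E\big[F_S(\hat x)-\min_{\mathcal X}F_S\big]+4\mathcal R(n)+96\,\overline{\mathcal E}(n).$$

*Proof.* Let $x^*$ minimize $F_{\mathcal D}$ over $\mathcal X$. By first-order optimality and the interchange of subdifferential and expectation [RW82], there are subgradients $g_z\in\partial f(x^*,z)$ such that
$$\ell(x):=\langle\mathbb E g_z,\,x-x^*\rangle\ge0\quad\text{on }\mathcal X.$$
Each $g_z$ lies in $\operatorname{conv}\mathcal G$, because $f(\cdot,z)$ is 1-Lipschitz for $\rho$. Define
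$$b_z(x)=f(x,z)-f(x^*,z)-\langle g_z,x-x^*\rangle .$$
This function is nonnegative, is 2-Lipschitz for $\rho$, and vanishes at $x^*$.

Let $b=\mathbb Eb_z$, and let $\hat b,\hat\ell$ be the empirical versions of $b,\ell$. Since $\ell\ge0$,
$$F_{\mathcal D}(x)-F_{\mathcal D}(x^*)\le b(x)+2\ell(x)=2\big[F_S(x)-F_S(x^*)\big]+2(\ell-\hat\ell)(x)+(b-2\hat b)(x).\tag{2}$$

**The linear part.** Symmetrization gives $\mathbb E\max_x(\ell-\hat\ell)(x)\le2\mathcal R(n)$. Here we use that the Rademacher average is convex in each $g_i$, so that $\mathcal R$ is the same for $\mathcal G$ and for $\operatorname{conv}\mathcal G$.

**The nonnegative part.** Fix $J$. For each $x$ and $j$, choose a cell of $\mathcal P_j$ containing $x$, and let $\pi_j(x)$ be a fixed minimizer of $b$ on that cell. Take $\pi_0(x)=x^*$. Then
$$\rho(x-\pi_j(x))\le t_j,\qquad b(\pi_j(x))\le b(x).$$

Consider the increment $\Delta_{j,x}(z)=b_z(\pi_j(x))-b_z(\pi_{j-1}(x))$. It satisfies $|\Delta_{j,x}|\le6t_j$. Because $b_z\ge0$, it also satisfies
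$$\mathbb E\Delta_{j,x}^2\le6t_j\big[b(\pi_j(x))+b(\pi_{j-1}(x))\big]\le12\,t_j\,b(x).\tag{3}$$

Let $\lambda_j=w_j/(24t_j)$, so that $\lambda_j|\Delta_{j,x}|\le1$. The inequality $e^{-u}\le1-u+u^2$ for $|u|\le1$ gives
$$\mathbb E\exp\big(\lambda_j(\mathbb E\Delta_{j,x}-\Delta_{j,x})\big)\le\exp\big(\lambda_j^2\,\mathbb E\Delta_{j,x}^2\big).$$
Write $\hat{\mathbb E}$ for the empirical mean, and set
$$M_j=\max_x\Big[(\mathbb E-\hat{\mathbb E})\Delta_{j,x}-\lambda_j\mathbb E\Delta_{j,x}^2\Big].$$
This is a maximum over at most $N_j^2$ distinct functions. By independence of the samples, $\mathbb Ee^{n\lambda_jM_j}\le N_j^2$. Jensen's inequality then gives
$$\mathbb EM_j\le\frac{48\,t_j\ln N_j}{nw_j}.$$

Now telescope from $\pi_0(x)$ to $\pi_J(x)$, and use $|b_z(x)-b_z(\pi_J(x))|\le2t_J$. For every $x$,
$$b(x)-\hat b(x)\le4t_J+\sum_jM_j+\sum_j\lambda_j\mathbb E\Delta_{j,x}^2\le4t_J+\sum_jM_j+\frac{b(x)}2,$$
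where the last step uses (3). By (1),
$$\mathbb E\max_x(b-2\hat b)(x)\le8t_J+\frac{96A_J^2}{n}.$$
Take the infimum over $J$ and substitute in (2). ∎

Since $\overline{\mathcal E}(n)\le\overline{\mathcal E}(m)$, Theorems 3.1 and 4.1 give
$$\mathsf{SCO}_\varepsilon(\mathcal F_{\rm cvx})\le4\mathcal R(n)+112\,\overline{\mathcal E}(m).$$
Together with Lemma 2.2, this proves the upper bounds in Theorem 1.1.

## 5 Lower Bounds

A maximal subset of $\mathcal X$ with pairwise distances greater than $t/2$ has at least $N(t)$ points, because the balls of radius $t/2$ around its points cover $\mathcal X$. We call such a subset a *packing at scale $t$*.

### 5.1 Lower Bounds for Pure-DP

The following two propositions complete the proof of Theorem 1.1.

**Proposition 5.1.** *Both $\mathsf{ERM}_\varepsilon(\mathcal F_{\rm cvx})$ and $\mathsf{SCO}_\varepsilon(\mathcal F_{\rm cvx})$ are $\gtrsim\mathcal E(m)$.*

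*Proof.* Fix $t<D$. The set $\mathcal X$ contains a segment of length $D$, so $N(t/256)\ge256$. At the cost of a constant factor, we may therefore assume that $k:=\ln N(t)\ge4$.

Let $(u_a)$ be a packing at scale $t$. The balls $B_a=\{x:\rho(x-u_a)\le t/4\}$ are disjoint, and the losses $f_a(x)=\rho(x-u_a)$ belong to $\mathcal F_{\rm cvx}$. On the dataset of $n$ zero losses, some $B_a$ contains the output with probability at most $e^{-k}$. Fix this $a$, and put $p=\min\{1,k/(4m)\}$.

For ERM, use $r=\lceil pn\rceil$ copies of $f_a$ and fill the dataset with zero losses. Then $e^{\varepsilon r}\le e^{k/4+1}\le e^{k/2}$.

For SCO, let each sample be $f_a$ with probability $p$, and zero otherwise. The number $r$ of copies then satisfies $\mathbb Ee^{\varepsilon r}\le e^{2pm}\le e^{k/2}$.

In both cases Fact 2.1 gives $\Pr[\hat x\in B_a]\le e^{-k/2}\le1/2$. Outside $B_a$ the excess risk is at least $pt/4$. Taking the supremum over $t$ proves the claim. ∎

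**Proposition 5.2.** *Every algorithm, private or not, has excess population risk at least $\mathcal R(n)/8$ on some distribution over linear losses with gradients in $\mathcal G$.*

*Proof.* Let $g_1,\dots,g_n$ attain $\mathcal R(n)$. Draw independent signs $\sigma_{il}$ for $i\le n$ and $l\le8$. Let $\mathcal D$ be uniform over the $8n$ losses $x\mapsto-\sigma_{il}\langle g_i,x\rangle$.

Each sum $\sum_l\sigma_{il}$ is distributed as a uniform sign times an independent magnitude of mean at least 2. By Jensen's inequality, $\mathbb E\max_x(-F_{\mathcal D}(x))\ge\mathcal R(n)/4$.

Let $I$ be the set of sampled pairs $(i,l)$, so that $|I|\le n$. Given $I$, the signs outside $I$ are independent of $\hat x$. Hence
$$\mathbb E[-F_{\mathcal D}(\hat x)]=\frac1{8n}\mathbb E\sum_{(i,l)\in I}\sigma_{il}\langle g_i,\hat x\rangle\le\frac{\mathcal R(n)}8 .$$
Subtracting the two bounds proves the claim. ∎

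### 5.2 Lower Bounds for Approximate-DP

**Lemma 5.3.** *Let $f_1,\dots,f_v$ be independent random nonnegative losses that always have a common zero in $\mathcal X$. Suppose $\Pr[f_i(x)\ge\gamma]\ge1/2$ for every $i$ and every fixed $x$. If $\delta\le\varepsilon/100$, then every $(\varepsilon,\delta)$-DP algorithm has worst-case excess risk $\gtrsim\gamma\min\{1,v/m\}$. This holds for both the empirical and the population risk.*

*Proof.* By discarding losses, we may assume $v\le m$. For ERM, use $\lfloor1/\varepsilon\rfloor$ copies of each $f_i$. For the population risk, give each $f_i$ probability $1/m$. All other losses are zero.

In either case the optimal value is zero, and each $f_i$ has weight at least $1/(2m)$ in the objective. With probability at least $1/2$, index $i$ occupies at most $2/\varepsilon$ positions of the dataset.

Condition on such an assignment of positions. Let $\hat x'$ be the output when the copies of $f_i$ are replaced by zero. It is independent of $f_i$, so Fact 2.1 gives
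$$\tfrac12\le\Pr[f_i(\hat x')\ge\gamma]\le e^2\big(\Pr[f_i(\hat x)\ge\gamma]+2\delta/\varepsilon\big).$$
Thus $\Pr[f_i(\hat x)\ge\gamma]\ge1/25$. Summing over $i$ finishes the proof. ∎

**Theorem 5.4.** *Let $\delta\le\varepsilon/100$.*

*(a) For all $\mathcal X$ and $\mathcal G$, we have $\mathsf{ERM}_{\varepsilon,\delta}(\mathcal F_{\rm Lip})\gtrsim\mathcal E(m)$.*

*(b) If $\operatorname{conv}\mathcal G$ is a polytope with $V$ vertices, then $\mathsf{ERM}_{\varepsilon,\delta}(\mathcal F_{\rm cvx})$ and $\mathsf{SCO}_{\varepsilon,\delta}(\mathcal F_{\rm cvx})$ are $\gtrsim\mathcal E(m)/\ln^2(2Vm)$.*

*Proof.* (a) Fix $t<D$ and put $v=\lfloor\log_2N(t)\rfloor$. Index $2^v$ points of a packing at scale $t$ by $a\in\{\pm1\}^v$. For uniform signs $\sigma_i$, define
$$f_i(x)=\min\{\rho(x-u_a):a_i=\sigma_i\}.$$
All these losses vanish at $u_\sigma$. For any $x$, the two possible values of $f_i(x)$ sum to more than $t/2$. Apply Lemma 5.3 with $\gamma=t/4$.

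(b) Say that vertices $g_1,\dots,g_v$ are *$\gamma$-shattered* if there are numbers $c_i$ with the following property: for every $\sigma\in\{\pm1\}^v$, some $x\in\mathcal X$ has $\sigma_i(\langle g_i,x\rangle-c_i)\ge\gamma$ for all $i$. In that case Lemma 5.3 applies to the convex losses
$$f_i(x)=\max\{0,\ \gamma-\sigma_i(\langle g_i,x\rangle-c_i)\}.$$

Let $v(\gamma)$ be the largest size of a $\gamma$-shattered set. View each $x\in\mathcal X$ as a function on the $V$ vertices, so that $\rho$ becomes the supremum norm. The covering bound of Alon, Ben-David, Cesa-Bianchi and Haussler [ABCH97] gives, for $t<D$,
$$\ln N(t)\lesssim v(t/16)\,\ln^2(2VD/t).$$

Choose $t$ attaining $\mathcal E(m)$ within a factor 2. By Lemma 2.2, $t\gtrsim D/m$. Hence $v(t/16)\gtrsim\ln N(t)/\ln^2(2Vm)$, and the claim follows. ∎

## 6 DP-SCO versus DP Mean Estimation

### 6.1 Pure-DP

Suppose that $\mathcal X=-\mathcal X$, and that $\mathcal X$ and $\operatorname{conv}\mathcal G$ have nonempty interior. The natural norm for gradient errors is $\rho_*(\theta)=\max_{x\in\mathcal X}\langle\theta,x\rangle$. Let $\mathsf{Mean}_\varepsilon$ be the minimax expected $\rho_*$-error of $\varepsilon$-DP estimation of the mean of a distribution on $\mathcal G$, from $n$ samples.

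For symmetric convex bodies $K,T\subset\mathbb R^d$, let $N(K,T)$ be the number of translates of $T$ needed to cover $K$. Let $K^\circ$ denote the polar of $K$.

**Fact 6.1 (Duality of covering numbers).** *We have $\ln N(K,T)\le\kappa_2\ln N(T^\circ,\kappa_1^{-1}K^\circ)$, with $\kappa_1\lesssim\ln(2d)$ and $\kappa_2\lesssim\ln^2(2d)$ [Mil07]. If $K$ is a Euclidean ball, then $\kappa_1$ and $\kappa_2$ can be taken to be absolute constants [AMS04].*

**Theorem 6.2.** *We have $\mathcal E(m)\lesssim\ln^3(2d)\,\mathsf{Mean}_\varepsilon$ and*
$$\mathsf{SCO}_\varepsilon(\mathcal F_{\rm cvx})\lesssim\ln^2(2m)\ln^3(2d)\ \mathsf{Mean}_\varepsilon .$$
*If $\mathcal X$ is a Euclidean ball, the factor $\ln^3(2d)$ can be dropped from both bounds.*

*Proof.* Define $N_*$ and $\mathcal E_*$ as before, for the set $\operatorname{conv}\mathcal G$ with the norm $\rho_*$.

The proof of Proposition 5.1 gives $\mathsf{Mean}_\varepsilon\gtrsim\mathcal E_*(m)$. Indeed, take a packing $(u_a)$ of $\operatorname{conv}\mathcal G$, replace $f_a$ by a sample from a distribution on $\mathcal G$ with mean $u_a$, and use the disjoint balls of radius $pt/4$ around the means $pu_a$.

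Apply Fact 6.1 with $K=\mathcal X$ and $T=\frac t2\mathcal G^\circ$, taking $\kappa_2\ge1$. It gives $\ln N(t)\le\kappa_2\ln N_*(t/(2\kappa_1))$. Hence $\mathcal E(m)\le2\kappa_1\kappa_2\,\mathcal E_*(m)$, which proves the first bound.

A mean estimate with error $\alpha$ minimizes the corresponding linear risk to within $2\alpha$. So Proposition 5.2 gives $\mathsf{Mean}_\varepsilon\ge\mathcal R(n)/16$. Now apply Theorem 1.1. ∎

### 6.2 A Black-Box Reduction for Approximate-DP

**Theorem 6.3.** *Let $\mathcal X$ and $\mathcal G$ lie in the Euclidean unit ball, and let $n\ge2$, $0<\delta<1$ and $\alpha\ge n^{-1/2}$. Let $\mathcal M:\mathcal G^n\to\mathbb R^d$ be $(\varepsilon,\delta)$-DP. Suppose that, on $n$ i.i.d. samples from any distribution on $\mathcal G$, it estimates the mean with mean squared Euclidean error at most $\alpha^2$.*

*Then there is an $(\varepsilon,4\sqrt n\,\delta)$-DP algorithm for $\mathcal F_{\rm cvx}$ with excess population risk $O(\alpha\ln^2(n)\ln(n/\delta))$. It makes polynomially many calls to $\mathcal M$, to subgradients in $\mathcal G$, and to Euclidean projections.*

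We use the following standard results.

**Fact 6.4.**

*(a) [BNSV15] Run $\mathcal M$ on $n$ entries drawn with replacement from a dataset of size $n/\mu$, where $\mu\le1/10$. The result is $(6\mu\varepsilon,8\mu\delta)$-DP.*

*(b) [KOV15] An adaptive composition of $(\varepsilon_i,\delta_i)$-DP steps, with parameters fixed in advance, is $\big(Q/2+\sqrt{2Q\ln(1/\delta)},\ \delta+\sum_i\delta_i\big)$-DP, where $Q=\sum_i\varepsilon_i^2$.*

*(c) [SSSS09] Let $\bar x$ minimize $F_S+\frac\lambda2\|\cdot-c\|^2$ over $\mathcal X$, where $c$ is fixed and $S$ consists of $n'$ i.i.d. convex 1-Lipschitz losses. For every fixed $y\in\mathcal X$,*
$$\mathbb EF_{\mathcal D}(\bar x)-F_{\mathcal D}(y)\le\frac\lambda2\|y-c\|^2+\frac4{\lambda n'}.$$

*Proof of Theorem 6.3.* Set
$$K=\lceil\log_2n\rceil,\quad L=\lceil\tfrac12\log_2n\rceil,\quad T=4^L,$$
$$W=2(L+1)+\ln\tfrac1\delta,\quad\Lambda=\lceil50KW\rceil,\quad\tau=(L+1)\Lambda\alpha .$$
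Split the data into disjoint blocks $S_1,\dots,S_K$ of size $n'=\lfloor n/K\rfloor\ge n/(2K)$.

**The gradient oracle.** Fix a block and a point $x$. Let $g(x)$ be the average of the block's $n'$ subgradients at $x$.

For $0\le l\le L$, pad these subgradients with zeros to a list of length $2^l\Lambda n'$. Run $\mathcal M$ on $n$ entries drawn from the list with replacement, and multiply the result by $2^l\Lambda$. Call this $\mathcal M_l(x)$, and set $\mathcal M_{L+1}(x)=0$. For all $l\le L+1$,
$$\mathbb E\|\mathcal M_l(x)-g(x)\|^2\le(2^l\Lambda\alpha)^2 .$$
With independent Bernoulli variables $B_l$ of mean $q_l=4^{l-L}$, the oracle returns
$$\hat g(x)=\sum_{l=0}^L\frac{B_l}{q_l}\big(\mathcal M_l(x)-\mathcal M_{l+1}(x)\big).$$
Only the terms with $B_l=1$ are evaluated.

The mean of $\hat g(x)$ is $\mathbb E\mathcal M_0(x)$, so its bias has norm at most $\Lambda\alpha\le\tau$. By Minkowski's inequality,
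$$\big(\mathbb E\|\hat g(x)\|^2\big)^{1/2}\le\sum_{l=0}^Lq_l^{-1/2}\cdot3\cdot2^l\Lambda\alpha=3\tau\sqrt T .$$

**The algorithm.** Start from any $x_0\in\mathcal X$. In phase $k=1,\dots,K$, put $\lambda_k=2^k\tau$, and let $\bar x_k$ minimize
$$\Phi_k=F_{S_k}+\frac{\lambda_k}2\|\cdot-x_{k-1}\|^2$$
over $\mathcal X$. It lies in $\mathcal X_k=\{x\in\mathcal X:\|x-x_{k-1}\|\le2/\lambda_k\}$.

Run $T$ steps of projected SGD for $\Phi_k$ on $\mathcal X_k$, using $\hat g$ for the loss term and step sizes $\eta_i=2/(\lambda_k(i+1))$. Let $x_k$ be the last iterate. The final output is $x_K$.

**Privacy.** Each datapoint enters only one phase. The coins $B_{i,l}$ of that phase are independent of the data, and
$$\mathbb E\exp\Big(\sum_{i,l}4^{-l}B_{i,l}\Big)\le\exp\Big(2T\sum_lq_l4^{-l}\Big)=e^{2(L+1)}.$$
So $\sum_{i,l}4^{-l}B_{i,l}\le W$, except with probability $\delta$. Condition on coins that satisfy this bound.

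Each coin equal to 1 causes at most two calls, each with $\mu\le2K2^{-l}/\Lambda$. By Fact 6.4(a),
$$Q\le\frac{288K^2W\varepsilon^2}{\Lambda^2}\le\frac{\varepsilon^2}{8W},\qquad\sum_i\delta_i\le\frac{32K\,2^LW\delta}{\Lambda}\le2\sqrt n\,\delta .$$
Fact 6.4(b), together with the exceptional event, gives $(\varepsilon,4\sqrt n\,\delta)$-DP.

**Accuracy.** Fix a phase, and write $\lambda=\lambda_k$. Let $u_i$ be the expected squared distance from the $i$th iterate to $\bar x_k$. The stochastic gradient of $\Phi_k$ has second moment at most $(3\tau\sqrt T+2)^2\le25\tau^2T$.

Strong convexity, the bias bound, and the inequality $2\tau\sqrt u\le\lambda u+\tau^2/\lambda$ give
$$u_{i+1}\le(1-\eta_i\lambda)u_i+\eta_i\frac{\tau^2}{\lambda}+25\eta_i^2\tau^2T .$$
By induction, $u_i\le(\tau/\lambda)^2(1+100T/i)$ for $i\ge2$. Hence
$$\mathbb E\|x_k-\bar x_k\|^2\le101\,\tau^2/\lambda_k^2 .$$

Let $\bar x_0$ be a population minimizer. Conditionally on the earlier phases, apply Fact 6.4(c) in phase $k$ with $y=\bar x_{k-1}$. Summing over $k$,
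$$\mathbb EF_{\mathcal D}(x_K)-F_{\mathcal D}(\bar x_0)\le2\lambda_1+\sum_{k=2}^K\frac{101\tau^2}{\lambda_{k-1}}+\sum_{k=1}^K\frac4{\lambda_kn'}+\frac{11\tau}{\lambda_K}\lesssim\tau .$$
The last step uses $1/n'\le2\tau^2$ and $2^{-K}\le\tau$. Finally, $\tau\lesssim\alpha\ln^2(n)\ln(n/\delta)$. ∎

## 7 Near Stationary Points of Nonconvex Losses

In this section, $\overline{\mathcal E}$ refers to the Euclidean unit ball, with the seminorm defined by $\mathcal G$. The proof privatizes the construction behind Ekeland's variational principle [Eke74].

**Theorem 7.1.** *Let the losses be differentiable on $\mathbb R^d$, with gradients in $\mathcal G$. Suppose that $\nabla F_S$ is $H$-Lipschitz and that $F_S(0)-\inf F_S\le\Gamma$. Put $K=\lceil\log_2(2+H\Gamma/\overline{\mathcal E}(m)^2)\rceil$. There is an $\varepsilon$-DP algorithm whose output satisfies, with probability at least $9/10$,*
$$\|\nabla F_S(\hat x)\|\lesssim K^3\,\overline{\mathcal E}(m).$$

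*Proof.* Set $\gamma=80K^2\overline{\mathcal E}(m)$ and $r_k=2^{-k}\Gamma/\gamma$. Start with $x_0=0$ and $F_0=F_S$. For $k=1,\dots,K$, define
$$F_k=F_{k-1}+2\gamma\|\cdot-x_{k-1}\|.$$
Obtain $x_k$ from Algorithm 1 on the ball of radius $r_k$ around $x_{k-1}$, with budget $\varepsilon/K$ and $\psi=F_k-F_S$. The term $\psi$ depends only on earlier outputs, so the whole procedure is $\varepsilon$-DP.

The expected error of call $k$ is at most $8Kr_k\overline{\mathcal E}(m)$. By Markov's inequality and a union bound, with probability at least $9/10$ every call has error at most $\gamma r_k$.

On this event, we claim that $F_k(x_k)\le\inf_{\mathbb R^d}F_k+\gamma r_k$ for all $k$. This holds for $k=0$. If it holds for $k-1$ and $\|x-x_{k-1}\|>r_k$, then
$$F_k(x)>\inf F_{k-1}+\gamma r_{k-1}\ge F_k(x_{k-1}).$$
So $F_k$ attains its global minimum in the ball searched by call $k$, and the claim follows for $k$.

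Let $x^\circ$ be a global minimizer of $F_K$. Since $F_K-F_S$ is $2K\gamma$-Lipschitz, we have $\|\nabla F_S(x^\circ)\|\le2K\gamma$. Moreover, $\|x_K-x^\circ\|\le2r_K$, and $Hr_K\le\overline{\mathcal E}(m)$ by the choice of $K$. Return $\hat x=x_K$. ∎

By Lemma 2.2 and Theorem 6.2, this rate is within logarithmic factors of the pure-DP mean estimation error for $\mathcal G$. For a polytope with $V$ vertices of norm at most 1, it is $\tilde O(\sqrt{d\ln V}/(\varepsilon n))$.

## Appendix A: Calculations for Table 1

**The $\ell_p$ balls.** By Schütt's theorem [Sch84], the least $t$ with $\ln N(t)\le k$ has order $\min\{1,(\ln(ed/k)/k)^\beta\}$ for $1\le k\le d$, and it decays exponentially in $k/d$ after that. Taking $k$ of order $\min\{m,d\}$ gives the lower bound on $\mathcal E(m)$. For the upper bound, the theorem implies
$$t\ln N(t)\lesssim_\beta\begin{cases}t^{1-1/\beta}\ln(edt^{1/\beta}),&t\ge d^{-\beta},\\ td\ln(ed^{-\beta}/t),&t\le d^{-\beta}.\end{cases}$$
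Along dyadic scales, these bounds decay geometrically on both sides of $t=d^{-\beta}$. So $A_J^2\lesssim_\beta d^{1-\beta}$ for all $J$, which settles the case $m\ge d$. For $m\le d$, stop at $t_J$ of order $(\ln(ed/m)/m)^\beta$. Then $A_J^2/m\lesssim_\beta t_J$.

**Sparse gradients.** Here $\rho\le\sqrt s\,\|\cdot\|_\infty$, so the case $p=2$, $q=\infty$ applies after scaling by $\sqrt s$. Also $\mathcal R(n)\le n^{-1/2}$.

**Rank-one gradients.** Here $\rho$ is the operator norm. The least $t$ with $\ln N(t)\le k$ has order $\min\{1,\sqrt{a/k}\}$ for $1\le k\le a^2$, and it decays exponentially in $k/a^2$ after that [HPV17]. The same calculation applies.

**Polytopes.** The dual Sudakov inequality [PT86] gives $\ln N(t)\lesssim(\ln V)/t^2$. Below $t_*=\sqrt{(\ln V)/d}$, a volume argument gives $\ln N(t)\lesssim d\ln(et_*/t)$. Hence $A_J^2\lesssim\min\{(\ln V)/t_J,\ \sqrt{d\ln V}\}$, and it remains to optimize $J$.
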